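# A Short Proof of the Lyapunov Property of Adaptive Metropolis with Online Relabeling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Bardenet, Cappé, Fort and Kégl on AMOR (Adaptive Metropolis with Online Relabeling): the Gaussian cross-entropy of the relabeled target decreases along the mean field of the algorithm, strictly so except at its fixed points. The original argument goes through an extension of vector quantization results to Mahalanobis distortions. We replace this step by one two-sided inequality, obtained by relabeling the same random point under two parameters. No minimum is differentiated, and no derivative is exchanged with an integral. The target only needs a finite second moment, without which the statement has no meaning. One half of the inequality also gives descent at the parameters that the theorem excludes.

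## 1 Introduction

Adaptive Metropolis (AM) [1] tunes a random walk proposal with the running covariance of its own output. For a permutation-invariant target, such as the posterior of a mixture model, this covariance is inflated by *label switching* between symmetric modes. Relabeling, whether online [2] or after the run [3], counters the problem by keeping one representative of each orbit. The AMOR algorithm of Bardenet, Cappé, Fort and Kégl [4] uses a single running mean and covariance $\theta$ both to tune the proposal and to choose the representative.

The main theorem of [4], Proposition 2 there, says that a cross-entropy $w(\theta)$ decreases along the mean field of this adaptation. For plain AM, the corresponding property is a Gaussian computation [5]. The difficulty with AMOR is that $w(\theta)$ is an integral over a cell that moves with $\theta$, and this motion must be shown to contribute nothing to the gradient.

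In [4], this is done by rewriting $w$ as a quantization distortion and extending results of quantization theory [6] to the Mahalanobis case.¹ The journal version [7, Lemma A.2] gives the gradient formulas for a penalized criterion, with a compactly supported target and a smaller parameter set. The shortest treatment of such distortions that we know differentiates the pointwise minimum under the integral sign; see [8, Section 6] for a recent account with Bregman divergences. Applied to AMOR, that route needs the distortion representation, an integrable bound on the difference quotients of the minimum, and a recombination of the contributions of the cells. The continuity of the gradient then takes a second passage to the limit.

We show that this last step, the continuity of the first two moments of the relabeled target, is the only passage to the limit under an integral that is needed. The function $w$ is a finite scalar product of smooth coefficients with these moments. The optimality of the relabeling traps each increment of $w$ between two quantities that agree to first order, and the theorem follows.

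The ideas behind this argument are classical. Comparing an optimal assignment with a frozen one is the descent principle of Lloyd's algorithm [9] and of the relabeling method of [3]. Making the comparison in both directions is the usual way to prove envelope theorems in economics (see, e.g., [10]). The closing Gaussian computation is the one for AM [5]. Our contribution is to combine them so that the quantization step disappears.

Section 2 fixes the notation, and Section 3 contains the whole proof. Section 4, which the proof does not use, deals with the excluded parameters. Section 5 concludes.

¹ The details are in the supplement to [4], which we have not consulted. Our description follows Sections 1 and 3.2 of [4].

## 2 Online relabeling and its mean field

We first recall the setting of [4]. Let $\mathcal P$ be a finite group of $d\times d$ permutation matrices. Let $\pi$ be a Lebesgue probability density on $\mathbb R^d$ with $\pi(Px)=\pi(x)$ for all $P\in\mathcal P$. A target given on an invariant subset is extended by zero. We assume that
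$$\int \|x\|^2\,\pi(x)\,dx<\infty. \tag{1}$$

Let $\mathcal C_d^+$ be the set of symmetric positive definite $d\times d$ matrices. Pairs made of a vector and a symmetric matrix carry the scalar product $\langle (a,B),(a',B')\rangle=a^Ta'+\operatorname{Trace}(BB')$. For $\theta=(\mu,\Sigma)\in\mathbb R^d\times\mathcal C_d^+$, put $L_\theta(x)=(x-\mu)^T\Sigma^{-1}(x-\mu)$ and
$$\ell_\theta(x)=-\log\mathcal N(x|\theta)=\tfrac d2\log(2\pi)+\tfrac12\log\det\Sigma+\tfrac12L_\theta(x).$$

To *relabel* $x$ is to replace it by a point of the orbit $\{Px:P\in\mathcal P\}$ that minimizes $L_\theta$, or equivalently $\ell_\theta$. The associated cell and restricted target are
$$V_\theta=\{x: L_\theta(x)\le L_\theta(Px)\ \text{for all }P\in\mathcal P\},\qquad \pi_\theta=\frac{\pi\,\mathbb 1_{V_\theta}}{\int_{V_\theta}\pi}.$$

At time $t$, AMOR draws $X_t$ by a Metropolis-Hastings step with a Gaussian proposal relabeled under $\theta_{t-1}$. It then sets $\theta_t=\theta_{t-1}+t^{-1}H(X_t,\theta_{t-1})$, where
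$$H(x,\theta)=\big(x-\mu,\ (x-\mu)(x-\mu)^T-\Sigma\big).$$
The mean field and the candidate Lyapunov function are
$$h(\theta)=\int H(x,\theta)\,\pi_\theta(x)\,dx,\qquad w(\theta)=\int \ell_\theta(x)\,\pi_\theta(x)\,dx.$$
Thus $h(\theta)=0$ if and only if $\theta$ solves the fixed point equations
$$\mu=\int x\,\pi_\theta(x)\,dx,\qquad \Sigma=\int (x-\mu)(x-\mu)^T\,\pi_\theta(x)\,dx. \tag{2}$$

The theorem concerns the open set
$$\Theta=\{\theta\in\mathbb R^d\times\mathcal C_d^+ : (P\mu,P\Sigma P^T)\ne(\mu,\Sigma)\ \text{for all }P\in\mathcal P\setminus\{I\}\}.$$
The exclusion of $P=I$ is implicit in [4], as the set would otherwise be empty.

## 3 A direct proof of the Lyapunov property

### 3.1 Coupling the restricted targets

All the distributions $\pi_\theta$ can be realized from one draw. Let $X\sim\pi$ and, for $\theta\in\Theta$, let $Y_\theta$ be the relabeling of $X$ under $\theta$. Ties are broken by a fixed ordering of $\mathcal P$.

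**Lemma 1.** *For $\theta\in\Theta$, $Y_\theta$ has density $\pi_\theta$. Its moments of order at most two are continuous functions of $\theta\in\Theta$.*

**Proof** The polynomial $x\mapsto L_\theta(Px)$ has the unique minimizer $P^T\mu$ and the Hessian $2P^T\Sigma^{-1}P$. If $P$ and $Q$ give the same polynomial, then $R=QP^T$ satisfies $R\mu=\mu$ and $R\Sigma R^T=\Sigma$, so $P=Q$. Distinct polynomials agree only on a Lebesgue null set. Hence the numbers $L_\theta(PX)$, $P\in\mathcal P$, are almost surely distinct.

In particular, almost surely $PX\in V_\theta$ for exactly one $P$, and this $PX$ is $Y_\theta$. Each $PX$ has density $\pi$, so for any Borel set $A$,
$$\mathbb P(Y_\theta\in A)=\sum_{P\in\mathcal P}\mathbb P(PX\in A\cap V_\theta)=|\mathcal P|\int_{A\cap V_\theta}\pi .$$
The density of $Y_\theta$ is proportional to $\pi\mathbb 1_{V_\theta}$, and so it is $\pi_\theta$.

Finitely many strict inequalities survive a small change of the parameter. Almost surely, therefore, $Y_\eta=Y_\theta$ for all $\eta$ in a neighborhood of $\theta$ that depends on $X$. Since $\|Y_\eta\|=\|X\|$, the continuity of the moments follows from (1) and dominated convergence. $\square$

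The first assertion does not use (1), and it shows that $\int\|x\|^2\pi_\theta=\int\|x\|^2\pi$. So (1) is exactly the condition for $h$ and $w$ to be finite.

### 3.2 Descent along the mean field

The following statement contains Proposition 2 of [4]. Write
$$J_\theta(a,B)=\big(\Sigma^{-1}a,\ \tfrac12\Sigma^{-1}B\Sigma^{-1}\big)$$
for the Fisher information operator of the Gaussian family. It is positive definite since, for $v=(a,B)$,
$$\langle J_\theta v,v\rangle=\|\Sigma^{-1/2}a\|^2+\tfrac12\|\Sigma^{-1/2}B\Sigma^{-1/2}\|_F^2, \tag{3}$$
where $\|\cdot\|_F$ is the Frobenius norm.

**Proposition 1.** *The function $w$ is continuously differentiable on $\Theta$, with $\nabla w(\theta)=-J_\theta h(\theta)$. For every $\theta\in\Theta$, we have $\langle\nabla w(\theta),h(\theta)\rangle\le0$, with equality if and only if $\theta$ solves (2).*

**Proof** Let $T(x)$ be the vector of monomials in $x$ of degree at most two. Then $\ell_\theta(x)=c(\theta)\cdot T(x)$, where the coefficient vector $c(\theta)$ is smooth in $\theta$. By Lemma 1, $m(\theta)=\mathbb E\,T(Y_\theta)$ is continuous on $\Theta$, and
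$$w(\theta)=c(\theta)\cdot m(\theta).$$

Let $\eta,\theta\in\Theta$. The points $Y_\eta$ and $Y_\theta$ lie in the same orbit, on which $Y_\eta$ minimizes $\ell_\eta$. Taking expectations gives $w(\eta)\le c(\eta)\cdot m(\theta)$, and symmetrically $w(\theta)\le c(\theta)\cdot m(\eta)$. Hence
$$\big(c(\eta)-c(\theta)\big)\cdot m(\eta)\ \le\ w(\eta)-w(\theta)\ \le\ \big(c(\eta)-c(\theta)\big)\cdot m(\theta). \tag{4}$$
Since $c$ is smooth and $m$ is continuous, the two bounds differ by $o(\|\eta-\theta\|)$ as $\eta\to\theta$. So $w$ is differentiable, with the continuous gradient
$$\nabla w(\theta)=\sum_j m_j(\theta)\,\nabla c_j(\theta)=\int \big(\nabla_\theta\ell_\theta(x)\big)\,\pi_\theta(x)\,dx. \tag{5}$$

With $z=x-\mu$, the usual derivatives of $\log\det\Sigma$ and $\Sigma^{-1}$ give
$$\nabla_\theta\ell_\theta(x)=\big(-\Sigma^{-1}z,\ \tfrac12\Sigma^{-1}-\tfrac12\Sigma^{-1}zz^T\Sigma^{-1}\big)=-J_\theta H(x,\theta). \tag{6}$$
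Thus (5) reads $\nabla w(\theta)=-J_\theta h(\theta)$. By (3), $\langle\nabla w(\theta),h(\theta)\rangle\le0$, with equality if and only if $h(\theta)=0$, which is (2). $\square$

The link with vector quantization is now a by-product. We have $w(\theta)=\mathbb E\,\ell_\theta(Y_\theta)$ and $L_\theta(P^Tx)=L_{(P\mu,P\Sigma P^T)}(x)$, so
$$w(\theta)=\tfrac d2\log(2\pi)+\tfrac12\log\det\Sigma+\tfrac12\int\min_{P\in\mathcal P}L_{(P\mu,P\Sigma P^T)}(x)\,\pi(x)\,dx.$$
This is Proposition 3 of [4], where the additive constant is omitted.

## 4 Symmetric parameters

Outside $\Theta$, ties are no longer negligible. AMOR resolves them by drawing the permutation uniformly among the minimizers, which we call *uniform relabeling*. For any $\theta\in\mathbb R^d\times\mathcal C_d^+$, let
$$G_\theta=\{P\in\mathcal P:P\mu=\mu,\ P\Sigma P^T=\Sigma\}.$$

**Lemma 2.** *The uniform relabeling of a random point with density $f$ has density*
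$$y\mapsto |G_\theta|^{-1}\,\mathbb 1_{V_\theta}(y)\sum_{P\in\mathcal P}f(Py).$$

**Proof** As in Lemma 1, the polynomials $L_\theta(Q\,\cdot)$ and $L_\theta$ coincide if and only if $Q\in G_\theta$. So almost every $y\in V_\theta$ has exactly $|G_\theta|$ minimizing permutations, and this number is the same at all points of its orbit. The probability of selecting $P$ and landing in a Borel set $A$ is therefore $|G_\theta|^{-1}\int_{A\cap V_\theta}f(P^Ty)\,dy$. Summing over $P$ gives the claim. $\square$

For $f=\mathcal N(\cdot|x,\lambda\Sigma)$ with $\lambda>0$, this is the proposal density of AMOR from $x$. The factor $|G_\theta|^{-1}$ does not depend on $x$ and cancels in the Metropolis-Hastings ratio for $\pi_\theta$. What remains is the acceptance ratio of [4], so we also recover Proposition 1 there: with adaptation frozen, the chain leaves $\pi_\theta$ invariant.

For $f=\pi$, the lemma lets us use the upper bound in (4) at every parameter.

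**Proposition 2.** *For every $\theta\in\mathbb R^d\times\mathcal C_d^+$,*
$$\limsup_{\gamma\downarrow0}\frac{w(\theta+\gamma h(\theta))-w(\theta)}{\gamma}\le-\langle J_\theta h(\theta),h(\theta)\rangle .$$
*Moreover, $w$ is differentiable at $\theta$ if and only if $\theta\in\Theta$.*

**Proof** By Lemma 2, the uniform relabeling of $X\sim\pi$ under any $\eta$ has density $\pi_\eta$. Hence $w(\eta)=\mathbb E\min_P\ell_\eta(PX)$ for all $\eta$.

Let $Y$ be a relabeling of $X$ under $\theta$, with any measurable, possibly randomized, rule for ties. The smooth function $u_Y(\eta)=\mathbb E\,\ell_\eta(Y)=c(\eta)\cdot\mathbb E\,T(Y)$ satisfies
$$u_Y\ge w,\qquad u_Y(\theta)=w(\theta),\qquad \nabla u_Y(\theta)=-J_\theta\,\mathbb E\,H(Y,\theta),$$
the last equality by (6). For the uniform rule, $\mathbb E\,H(Y,\theta)=h(\theta)$, which proves the inequality.

Differentiability on $\Theta$ is in Proposition 1. Conversely, suppose that $w$ is differentiable at some $\theta\notin\Theta$. Since $u_Y-w$ is minimal at $\theta$, we have $\nabla u_Y(\theta)=\nabla w(\theta)$. The first component of this identity shows that $\mathbb E\,Y$ does not depend on the rule for ties.

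Choose $R\in G_\theta\setminus\{I\}$ and a vector $a$ with $R^Ta\ne a$. Let $Y$ be the uniform relabeling, and order the two points $Y,RY$ as $Y^-,Y^+$ so that $a^TY^-\le a^TY^+$. Both are relabelings of $X$ under $\theta$. But $Y$ has a density, so
$$a^T(\mathbb E\,Y^+-\mathbb E\,Y^-)=\mathbb E\,\big|(R^Ta-a)^TY\big|>0,$$
a contradiction. $\square$

## 5 Conclusion

The Lyapunov property of AMOR follows from three facts: *(i)* the moments of the relabeled target are continuous in the parameter, *(ii)* each parameter prefers its own relabeling to any other, and *(iii)* the Gaussian score is a positive definite transform of the update $H$. They give the theorem of [4] on all of $\Theta$, under the weakest possible moment condition. The set $\Theta$ cannot be enlarged in the gradient statement, although descent itself holds everywhere.

Like the theorem of [4], these results concern the mean field. Convergence of the random sequence $(\theta_t)$ also requires control of the Markovian noise, which is carried out in [7] for a stabilized algorithm and compactly supported targets.
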